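# Optimal recovery of non-bifurcating phylogenies from a bounded number of mutations per branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a densely sampled phylogeny, each branch carries a few mutations or none. Contracting the branches without mutations gives a non-bifurcating tree, with polytomies and sampled ancestors. We show that maximum likelihood, its LASSO-type regularizations with bounded weights, and maximum parsimony, each optimized over all topologies, recover this tree up to a vanishing fraction of its clades. For trees of logarithmic diameter, the number of leaves $N$ may grow exponentially with the sequence length $k$. If each branch expects at least $\mu$ mutations, the worst-case fraction of errors is $k^{-\mu/(\log 2-\mu)+o(1)}$ for $\mu\le\frac12\log 2$, and is of order $1/k$ for larger $\mu$. No estimator has a better exponent. The upper bounds follow from a deterministic inequality that controls the error by the number of nearby repeated mutations.

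## 1. Introduction

Viral outbreaks and B cell lineages are now sampled so densely that neighboring sequences often differ at one site or not at all. The number of sequences can far exceed the number of sites. Likelihood and parsimony methods are routinely applied to such data (Turakhia et al., 2021; De Maio et al., 2023), and many of the clades they report rest on a single mutation.

Zhang, Dinh and Matsen (2021) introduced penalized likelihood estimators for the non-bifurcating trees that arise here. They proved that the adaptive LASSO identifies the zero-length branches of a fixed, known topology as $k\to\infty$. They left open how quickly $N$ may grow with $k$, and whether the best penalized tree is a contraction of the maximum likelihood (ML) tree.

They also observed that a branch on which no mutation happened should be collapsed, even if the genealogy did bifurcate there. Their limit does not capture this situation, because every branch of positive length eventually acquires many mutations. To capture it, branch lengths must be of order $1/k$. A positive fraction of the genealogy then leaves no trace, and the natural target is the *realized tree*, in which all branches without a change are contracted.

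In this paper we determine how well the realized tree can be estimated when the topology is unknown. Suppose that the genealogy has diameter $O(\log N)$ and branch lengths in $[\mu/k,b/k]$. We prove the following.

- If $\mu>\frac12\log2$, the estimators make $O(N/k)$ clade errors on average, and every estimator makes $\Omega(N/k)$. Exact recovery with probability tending to one is possible precisely when $N=o(k)$.
- If $\mu\le\frac12\log 2$, large polytomies slow the worst-case rate to $Nk^{-\mu/(\log2-\mu)+o(1)}$. The same estimators attain this rate.
- The upper bounds need $k\ge C\log N$ for parsimony, and for likelihood when fitted branch lengths are capped at $k^{-9/10}$. With a small constant cap they need $k\ge C(\log N)^{12}$.

The estimated zeros are exact, so no thresholding is involved. The upper bounds extend to genealogies with zero-length branches. In this regime the results also answer the contraction question: the penalized and unpenalized trees agree up to the errors above.

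There are three difficulties. The data on a single branch do not concentrate, so the likelihood cannot be analyzed through its expectation. When $N\gg k$, every site mutates many times, so the alignment is far from a perfect phylogeny. Finally, many optimal branch lengths are zero, and near such points the log-likelihood can be singular. We therefore work with the realized mutations directly, and show that essentially only repeats that are close together in the tree can mislead the estimators.

## 2. Mathematical framework

### 2.1. Phylogenetic tree

A *topology* is a tree with leaves $1,\dots,N$, where $N\ge3$, whose internal vertices have degree three. We root every tree at leaf 1. The *clade* $A_e$ of an edge $e$ is the set of leaves below it. For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$. If $U$ contains $l$ leaves and has $j$ components, counting degrees gives
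$$|U|=2l+|\partial U|-2j. \tag{2.1}$$

Let $\tau$ be the true topology, and let $D$ be its diameter in edges. A *history* assigns a sequence $\xi_v\in\Omega^k$ to each vertex of $\tau$, where $\Omega$ is a finite state set. Only the leaf sequences are observed. An edge *changes* site $i$ if its ends differ there, and $m_e$ is the number of sites that $e$ changes.

**Definition 2.1.** The *realized tree* $\tau^\circ$ is obtained from $\tau$ by contracting all edges with $m_e=0$. Its edge set is $E^\circ$, and $[x]$ is the image of a vertex $x$ of $\tau$.

We measure error by the Robinson–Foulds distance $\mathrm{RF}$, the number of clades present in exactly one of two trees. Clades of pendant edges are included, so errors about sampled ancestors count.

### 2.2. Phylogenetic likelihood

We fit a reversible rate matrix $Q$ with positive off-diagonal entries and stationary distribution $\pi$. Write $P_t=e^{tQ}$. For a topology $T$ with branch lengths $q$, the likelihood of site $i$ is
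$$Z_i=\sum_\sigma w_q(\sigma),\qquad w_q(\sigma)=\pi(\sigma_1)\prod_{f=(u,v)}P_{q_f}(\sigma_u,\sigma_v).$$
Here $\sigma$ ranges over the extensions of the observed states at site $i$ to all vertices of $T$. The *posterior* gives $\sigma$ probability $w_q(\sigma)/Z_i$, independently across sites. Put $\ell_k(T,q)=\sum_i\log Z_i$.

Our first theorem needs no model for the history. The remaining upper bounds use the following one.

**Assumption 2.2 (Dense sampling).** Sites evolve independently on $\tau$, with branch lengths $0\le q_e^*\le b/k$, under a rate-one Markov chain whose probability of being in its initial state at time $t$ does not depend on that state.

This includes the Jukes–Cantor and Kimura models. The generating chain need not be the fitted one.

### 2.3. Regularized estimators

Fix $\Lambda\ge0$ and a cap $g$ with $1/k\le g\le g_0$. Here $g_0$ is a sufficiently small constant depending only on $Q$ and $\Lambda$.

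**Definition 2.3.** Give each leaf set $A$ a weight $\lambda_A\in[0,\Lambda]$, which may depend on the data. Maximize
$$\Phi(T,q)=\ell_k(T,q)-k\sum_f\lambda_{A_f}q_f$$
over all topologies $T$ and all branch lengths in $[0,g]$. Contracting the zero-length edges of any maximizer gives a *regularized estimate*.

Zero weights give ML, and constant weights give the phylogenetic LASSO. The definition also covers adaptive and multi-step adaptive LASSO weights (Zou, 2006), stabilized as in Zou and Zhang (2009):
$$\lambda_A=\alpha_k(\tilde q_A+1/k)^{-\gamma},\qquad \alpha_k\le\Lambda k^{-\gamma}.$$
Here $\tilde q_A$ is the length of clade $A$ in the previous estimate, or zero if it is absent.

**Definition 2.4.** Choose a topology and internal sequences with the fewest total changes. Contracting the edges without a change gives a *parsimony estimate*.

### 2.4. Related work

Most sequence-length theory, beginning with Erdős et al. (1999), concerns exact recovery of a binary tree and so needs many mutations on every branch.

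- Roch and Sly (2017) prove that ML needs only $O(\log N)$ sites below the Kesten–Stigum threshold. Their branch lengths are discretized and bounded below by a constant.
- Clancy, Lyu and Roch (2025) study likelihood estimation of short branch lengths on a known topology, using polynomially many sites for balanced trees.
- Daskalakis, Mossel and Roch (2011) and Gronau, Moran and Snir (2012) allow arbitrarily short branches. They guarantee recovery of the branches that are longer than the error of their distance estimates, which excludes lengths of order $1/k$ in large trees.

Two papers are closer to our setting. Wertheim, Steel and Sanderson (2022) bound the false positive rate of parsimony when the total tree length is small, and explore an extension to ML. Here the total tree length is of order $N/k$ and may diverge. Howard-Snyder et al. (2023) find in simulations that densely sampled histories often depart from parsimony only locally, through the same mutation on sister branches. Theorem 3.9 gives a rigorous counterpart of this observation, and our lower bounds use that configuration.

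The agreement of likelihood and parsimony at low rates is classical for a fixed number of leaves (Felsenstein, 1981; see also Tuffley and Steel, 1997). Our proofs use two standard tools: uncrossing of minimum cuts, and the contour argument of Peierls (1936).

## 3. Theoretical properties of regularized estimators under dense sampling

All proofs are in the Appendix. Logarithms are natural. In deterministic statements, $c$ and $C$ are positive constants depending only on $Q$ and $\Lambda$, and may change from line to line. We choose $g_0$ small, and then take $k\ge k_0(Q,\Lambda)$ in statements about likelihood. No constant depends on $N$ or $\tau$.

### 3.1. Definitions and lemmas

For a path $\Gamma$ in $\tau^\circ$, let $|\Gamma|$ be its number of edges. Let $\mathrm{rep}(\Gamma)$ be $\sum_{e\in\Gamma}m_e$ minus the number of distinct sites changed on $\Gamma$.

**Definition 3.1 (Local homoplasy).** For a small absolute constant $\eta>0$, fixed below, put
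$$\rho(a)=\max_{\Gamma\text{ starting at }a}\bigl(\mathrm{rep}(\Gamma)-\eta|\Gamma|\bigr),\qquad H=\sum_{x\in V(\tau)}\rho([x]).$$
The empty path is allowed, so $\rho\ge0$. Also put $M_3=\sum_em_e^3$ and $\Xi=H+M_3/k$.

We compare a candidate topology $T$ with the truth by mapping it into $\tau^\circ$.

**Lemma 3.2.** *There is a map $\varphi:V(T)\to V(\tau^\circ)$, with $\varphi(x)=[x]$ on leaves, having the following property. For every $e\in E^\circ$, the set $S_e=\{v:\varphi(v)\text{ is below }e\}$ minimizes $|\partial S|$ among vertex sets $S$ whose leaves are exactly $A_e$.*

An edge $f=uv$ of $T$ *covers* $e$ if $f\in\partial S_e$. Equivalently, $e$ lies on the path from $\varphi(u)$ to $\varphi(v)$. Put
$$\kappa_e=|\partial S_e|,\qquad X=\sum_{e:\,\kappa_e\ge2}m_e\kappa_e .$$
We have $\kappa_e=1$ exactly when $A_e=A_f$ for some edge $f$ of $T$, and then $\partial S_e=\{f\}$. For such an $f$ we write $m_f=m_e$; for all other $f$ we put $m_f=0$. In particular, each $f$ covers at most one edge with $\kappa_e=1$. The *reference labeling* of $T$ is $\sigma^0_v=\xi_{\varphi(v)}$.

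The *distance* from an edge of $T$ to another edge, or to a vertex, is the number of vertices on the shortest path joining them. An edge has distance zero from itself. Set
$$L=128,\qquad R=\lceil4\log\log k\rceil .$$
An edge is *long* if $q_f>k^{-9/10}$, and *short* otherwise. For parsimony, all edges count as short. A vertex is *exposed* if it is within distance $R$ of a long edge.

**Definition 3.3.** A *mark* is a triple $(f,e,i)$ such that $f$ covers $e$ and $e$ changes site $i$.

- It *collides* if there is a mark $(f',e',i)$ with $e'\ne e$ and $f'$ within distance $L$ of $f$.
- It is *crowded* if it collides or if $f$ is within distance $R+L$ of a long edge.
- An uncrowded mark is *single* if $\kappa_e=1$, and *multiple* otherwise.

Let $K$ be the number of crowded marks.

At a given site, $\sigma^0$ changes only across marked edges. It does change across each edge with an uncrowded mark, and that edge has no other mark at the site.

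**Lemma 3.4.** *There is an absolute constant $C_*$ such that, for every $\eta\le 1/(4L+4)$, at most $C_*(H+\eta X)$ marks collide.*

From now on, $\eta=\min\{1/(4L+4),\,1/(96C_*)\}$.

**Definition 3.5.** A *patch* at site $i$ is a nonempty connected set $U$ of internal vertices of $T$, together with states that differ from $\sigma^0$ everywhere on $U$. It *touches* the edges with an end in $U$, and their marks at site $i$. It is

- *free* if it touches no mark;
- *minor* if it touches exactly one mark, that mark is single, and $|U|<L$;
- *major* otherwise.

The components on which an extension $\sigma$ disagrees with $\sigma^0$ are its patches. They touch disjoint sets of edges. Let $W$ be the number of unexposed vertices in major patches, summed over sites.

The likelihood results assume that
$$g\le k^{-9/10},\quad\text{or}\quad \sum_{e\in\Gamma}m_e\le k^{1/11}\ \text{ for every path }\Gamma\text{ of }\tau. \tag{3.1}$$

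**Lemma 3.6.** *Assume (3.1) and let $(T,q)$ maximize $\Phi$. Then $X$, $K$, the posterior mean of $W$, and the number of exposed vertices are all at most $C\Xi$.*

**Lemma 3.7 (Exact zeros).** *Under the same hypotheses, for all but $C\Xi$ edges $f$ of $T$, we have $q_f>0$ if and only if $A_f$ is a clade of $\tau^\circ$.*

To estimate $H$, let $d^\circ$ be graph distance in $\tau^\circ$. For $0<z<1$, define
$$\chi_x=\sum_{a\in V(\tau^\circ)}z^{\,d^\circ([x],a)} .$$
This is a discounted count of the genotypes near $x$.

**Lemma 3.8.** *Under Assumption 2.2 there is $C=C(b,z)$ such that $k\ge CD$ implies*
$$\mathbb E\bigl[\rho([x])\mid E^\circ\bigr]\le C\log(1+\chi_x/k).$$

### 3.2. Error bounds and optimality

Our main result holds for every individual history.

**Theorem 3.9.** *For every topology $\tau$ and every history satisfying (3.1), each regularized estimate $\hat\tau$ satisfies*
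$$\mathrm{RF}(\hat\tau,\tau^\circ)\le C\Bigl(H+\frac1k\sum_em_e^3\Bigr).$$
*For every history, each parsimony estimate satisfies $\mathrm{RF}(\hat\tau,\tau^\circ)\le CH$.*

The next statement allows any pattern of zero and nearly zero branch lengths.

**Theorem 3.10.** *Make Assumption 2.2 and fix $z\in(0,1)$. There is $C=C(Q,\Lambda,b,z)$ such that*
$$\mathbb E\,\mathrm{RF}(\hat\tau,\tau^\circ)\le C\sum_{x\in V(\tau)}\mathbb E\log(1+\chi_x/k)$$
*in each of the following cases:*

1. *$\hat\tau$ is a regularized estimate and $k\ge CD^{12}$;*
2. *$\hat\tau$ is a regularized estimate, $g\le k^{-9/10}$, and $k\ge CD$;*
3. *$\hat\tau$ is a parsimony estimate and $k\ge CD$.*

**Theorem 3.11.** *Suppose in addition that every positive $q_e^*$ is at least $\mu/k$. Suppose also that, after the edges with $q_e^*=0$ are contracted, each vertex has at most $\Delta$ children and at most $\Delta$ leaf labels, where $\Delta\ge2$. Let $s\in(0,1]$ satisfy*
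$$s(\log\Delta-\mu)<\mu.$$
*In each case of Theorem 3.10, with $C=C(Q,\Lambda,b,\mu,\Delta,s)$,*
$$\mathbb E\,\mathrm{RF}(\hat\tau,\tau^\circ)\le CNk^{-s}.$$

For a bifurcating genealogy we can take $\Delta=2$. Then $s=1$ is allowed when $\mu>\frac12\log2$, and every $s<\mu/(\log2-\mu)$ is allowed otherwise. Neither exponent can be improved.

**Theorem 3.12.** *Consider the Jukes–Cantor model with all branch lengths in $[\mu/k,b/k]$ and $k$ large. The following hold for every estimator $\hat\tau$, with constants depending only on $\mu$ and $b$.*

*(i) For every $\tau$, even if the estimator knows $\tau$ and $q^*$,*
$$\mathbb E\,\mathrm{RF}(\hat\tau,\tau^\circ)\ge cN/k,\qquad \mathbb P(\hat\tau\ne\tau^\circ)\ge c\min(1,N/k).$$

*(ii) Let $\mu\le\frac12\log2$ and $N=2^h+1\ge Ck^2$. Attach leaf 1 to the root of a complete binary tree whose leaves are labeled uniformly at random, and give every branch length $\mu/k$. Then*
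$$\mathbb E\,\mathrm{RF}(\hat\tau,\tau^\circ)\ge cNk^{-\mu/(\log2-\mu)}.$$

**Remark 3.13.** Under Theorem 3.11, the collapsed ML, penalized and parsimony trees are within expected distance $CNk^{-s}$ of one another. If $Nk^{-s}\to0$, Markov's inequality shows that they all equal $\tau^\circ$ with probability tending to one. The optimal penalized tree is then a contraction of every ML topology.

## 4. Conclusion

Under dense sampling, likelihood and parsimony recover almost all of the realized non-bifurcating tree, including clades supported by one mutation, and they do so with the best possible exponent. Non-negativity of branch lengths already produces almost all of the right zeros. This agrees with the dengue analysis of Zhang, Dinh and Matsen, where many zeros appeared without a penalty and the results varied little with its size.

Our results concern global optima, and the constants are far too large to be used numerically. They require a diameter bound, a cap on fitted branch lengths, and bounded penalty weights. It remains open whether $k\ge C\log N$ suffices for every tree shape with no cap.

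## 5. Appendix

### 5.1. Lemmas

For $0\le t\le g_0$ and states $\alpha\ne\beta$, Taylor expansion gives
$$ct\le P_t(\alpha,\beta)\le Cte^{-ct},\qquad e^{-Ct}\le P_t(\alpha,\alpha)\le e^{-ct}, \tag{5.1}$$
$$c\le P_t'(\alpha,\beta)\le C,\qquad -C\le P_t'(\alpha,\alpha)\le-c. \tag{5.2}$$
For small $g_0$, every entry of $P_t$ is at most $e^{-ct}$ and every diagonal entry is at least $1/2$.

By (2.1), a patch has $|U|+2$ boundary edges, and it touches $2|U|+1$ edges. At most $C^j$ patches of size $j$ contain a given vertex.

Fix a site and a patch $U$. Let $\sigma^U$ agree with the patch on $U$ and with $\sigma^0$ elsewhere. We use the following notation.

- $U^-$ is the set of unexposed vertices of $U$.
- $n_0$ is the number of short edges in $\partial U$.
- $\nu=\max(n_0,|U^-|)$ and $\delta=\nu-n_0$.
- $n_1,n_2,n_3$ count the single, multiple and crowded marks touched by $U$.
- $\mathrm{ex}(U)$ is the number of short touched edges across which $\sigma^U$ changes, minus the number of touched edges across which $\sigma^0$ changes.

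**Lemma 5.1.** *We have $\delta\le|U|/\log k$, and $\delta=0$ if there are no long edges. A major patch satisfies*
$$n_1\le\frac{\nu}{64},\qquad \mathrm{ex}(U)\ge\frac{\nu}{64}-\delta-\frac{n_2}{8}-2n_3 .$$
*If it has $n_1\ge1$, then $\nu\ge128$.*

*Proof.* Without long edges, $n_0=|U|+2$, so $\delta=0$. In general, let $U_j$ consist of the vertices of $U$ at distance more than $R-j$ from all long edges. Thus $U_0=U^-$ and $U_R=U$. For $j<R$, each edge of $\partial U_j$ is short, and it either leaves $U$ or ends in $U_{j+1}\setminus U_j$. Hence
$$|U_j|\le|\partial U_j|\le n_0+3(|U_{j+1}|-|U_j|).$$
This says $|U_j|-n_0\le\frac34(|U_{j+1}|-n_0)$, so $\delta\le(3/4)^R|U|\le|U|/\log k$.

Now let $U$ be major, and suppose it touches a single mark. Any other touched mark is at distance more than $L$ from this one, along a path in $U$. Therefore $|U|\ge L$, whether or not there is another mark. By connectedness, for each $j\le L$ at least $j$ vertices of $U$ lie within distance $j$ of the single mark, and they are unexposed. Taking $j=L$ gives $\nu\ge128$. For $j=L/2$, these sets are disjoint for different single marks, which gives $n_1\le\nu/64$.

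The labeling $\sigma^U$ changes across every unmarked boundary edge. Consequently
$$\mathrm{ex}(U)\ge n_0-2(n_1+n_2+n_3)\ge\nu/2-\delta-2(n_2+n_3). \tag{5.3}$$

We next prove a second bound,
$$\mathrm{ex}(U)\ge-n_3-\nu/64. \tag{5.4}$$
For $1\le t\le64$, let $U_{e,t}$ be the set of vertices of $U$ within distance $t$ of a touched, uncrowded mark belonging to $e$. For different $e$ these sets are disjoint and non-adjacent, since otherwise two of the marks would collide.

Let $\alpha$ and $\beta$ be the states at the upper and lower ends of $e$. Every edge touching $U_{e,t}$ is short, and any mark on it at this site belongs to $e$. Starting at an uncrowded mark and moving outward, we see that on the ends of these edges $\sigma^0$ equals $\beta$ inside $S_e$ and $\alpha$ outside. Define
$$S'=(S_e\setminus U_{e,t})\cup\{v\in U_{e,t}:\sigma^U_v=\beta\}.$$
Lemma 3.2 gives $|\partial S'|\ge|\partial S_e|$, and the two boundaries differ only on edges touching $U_{e,t}$. If such an edge lies in $\partial S'$, then $\sigma^U$ changes across it, unless it joins $U_{e,t}$ to $U\setminus U_{e,t}$. Let $j_{e,t}$ be the number of these joining edges. The edges touching $U_{e,t}$ then contribute at least $-j_{e,t}$ to $\mathrm{ex}(U)$.

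The remaining touched edges have no uncrowded marks, and contribute at least $-n_3$. So $\mathrm{ex}(U)\ge-n_3-\sum_ej_{e,t}$ for every $t$. An edge counted at radius $t$ has its ends at distances $t$ and $t+1$ from the nearest touched uncrowded mark. Both ends therefore lie in $U^-$, and the edge is counted for only one $t$. Thus $\sum_t\sum_ej_{e,t}\le|U^-|$, and averaging over $t$ proves (5.4).

Adding $1/16$ of (5.3) to $15/16$ of (5.4) completes the proof. ∎

For an edge $f=uv$ and a site, let $\psi_u(\alpha)$ be the probability of the data on the $u$ side of $f$, given state $\alpha$ at $u$. Define $\psi_v$ likewise. The *message* into $u$ across $f$ is $\bar\psi_v=P_{q_f}\psi_v$. By reversibility, for either orientation of $f$, the site likelihood is $Z=\sum_\alpha\pi(\alpha)\psi_u(\alpha)\bar\psi_v(\alpha)$. Put
$$Z^{\ne}=\sum_{\alpha\ne\beta}\pi(\alpha)\psi_u(\alpha)\psi_v(\beta).$$

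**Lemma 5.2.** *At a maximizer of $\Phi$, the following hold at every site.*

1. *The posterior probability of a change across $f$ is at most $Ckq_f$.*
2. *If $u$ has state $\alpha$ with posterior probability at least $1/2$, then $\bar\psi_v(\beta)\le Ck\,\bar\psi_v(\alpha)$ for every neighbor $v$ and every $\beta$.*
3. *Each vertex lies in a free or minor patch with posterior probability at most $1/8$.*

*Proof.* We first show that $Z^{\ne}\le CkZ$. If $q_f=g$, this follows from $Z\ge cgZ^{\ne}$ and $g\ge1/k$. Otherwise, optimality gives $\partial\ell_k/\partial q_f\le k\Lambda$. By (5.2),
$$\frac{\partial\log Z_i}{\partial q_f}\ge c\,\frac{Z_i^{\ne}}{Z_i}-C.$$
Summing over sites gives $\sum_iZ_i^{\ne}/Z_i\le Ck$, which proves the claim. Part 1 now follows from (5.1).

In part 2 we have $Z\le2\pi(\alpha)\psi_u(\alpha)\bar\psi_v(\alpha)$. The claim then gives $\psi_v(\beta)\le Ck\,\bar\psi_v(\alpha)$ for $\beta\ne\alpha$. Also $\psi_v(\alpha)\le2\bar\psi_v(\alpha)$. Each entry of $\bar\psi_v$ is an average of entries of $\psi_v$, so part 2 follows.

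For part 3, take the extensions having a specified patch $U$ and reset $U$ to $\sigma^0$. This map is injective. If $U$ is free, comparing weights bounds its posterior probability by $(Cg_0)^{|U|+2}$.

If $U$ is minor with marked edge $f$, the reset removes at least two changes on short edges other than $f$. It creates no change off $f$, and the resulting extension changes across $f$. Omitting the factor of $f$ from both weights bounds the probability by $Ck^{-1.8}Z^{\ne}/Z\le Ck^{-0.8}$. Summing over patches containing the vertex proves part 3. ∎

### 5.2. Proofs of main theorems

**Proof of Theorem 3.9.** At most $X$ clades of $\tau^\circ$ are absent from $T$. Every other error corresponds to an exceptional edge in Lemma 3.7. Together with Lemma 3.6, this proves the first assertion.

For parsimony, let $M=\sum_em_e$. Consider an optimal $T$ with its internal sequences, and let $W'$ be the total size of their patches. There are no long edges. Free and minor patches have $\mathrm{ex}(U)\ge|U|$, so by Lemma 5.1 every patch satisfies
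$$\mathrm{ex}(U)\ge|U|/64-n_2/8-2n_3.$$
There are $\sum_em_e\kappa_e\ge M+X/2$ marks, so $\sigma^0$ has at least $M+X/2-K$ changes. The optimum has at most $M$ changes. Therefore
$$W'/64+3X/8\le3K\le3C_*(H+\eta X),$$
which gives $W'+X+K\le CH$.

Suppose that both ends of an edge $f$ carry their reference sequences and that all marks on $f$ are single. Then $f$ has a change exactly when $m_f>0$. At most $3W'+X+K$ edges fail these conditions, and the second assertion follows. ∎

**Proof of Theorem 3.10.** We have $\mathbb EM_3\le CN$. Since $\chi_x\ge1$, the sum in the theorem is at least $cN/k$. Cases 2 and 3 now follow from Theorem 3.9 and Lemma 3.8.

In case 1, an exponential moment bound shows that (3.1) fails with probability at most $4N^2\exp(2bD-k^{1/11})$. This is at most $1/k$, because $N\le2^D$ and $k\ge CD^{12}$. Since $\mathrm{RF}\le4N$, the failure event contributes at most $4N/k$. ∎

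**Proof of Theorem 3.11.** The hypothesis on $s$ lets us choose $p$ with
$$\max(e^{-\mu},1/\Delta)<p<1,\qquad p(\Delta p)^s<1.$$
Choose $z$ with $e^{-\mu}+z^s<p$. The events $\{e\in E^\circ\}$ are independent. An edge of positive length has no change with probability at most $e^{-\mu+O(1/k)}$. For large $k$, both $z^{\mathbf 1\{e\in E^\circ\}}$ and its $s$-th power therefore have mean at most $p$.

Work in the tree obtained by contracting the edges with $q_e^*=0$. By (2.1), each of its vertices represents at most $3\Delta$ vertices of $\tau$. Let $d_l(u)$ be the number of descendants $l$ levels below $u$, and put $Y(u)=\sum_lp^ld_l(u)$. Let $x_j$ be the $j$-th ancestor of $x$.

We have $\chi_x\le\sum_yz^{d^\circ([x],[y])}$. Group the vertices $y$ by their most recent common ancestor with $x$. Subadditivity of $t^s$, independence and Jensen's inequality give
$$\mathbb E\chi_x^s\le\sum_jp^j\,Y(x_j)^s.$$
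Since $d_l(u)\le\Delta^l$ and $\sum_ud_l(u)\le2N$,
$$\sum_xY(x_j)=\sum_lp^l\sum_ud_j(u)d_l(u)\le2N\sum_lp^l\Delta^{\min(j,l)}\le CN(\Delta p)^j.$$
By concavity, $\sum_xY(x_j)^s\le CN(\Delta p)^{js}$. Summing over $j$ gives $\sum_x\mathbb E\chi_x^s\le CN$. Now apply Theorem 3.10 and the inequality $\log(1+t)\le t^s/s$. ∎

**Proof of Theorem 3.12.** By conditioning on any auxiliary randomness, we may take the estimator to be deterministic.

*(i)* Let $v$ be an internal vertex, with edge $e$ above it. Let $\mathcal A_v$ be the event that $e$ has no change and both edges below $v$ have exactly one change, at the same site and to the same state. Its probability is of order $1/k$.

On $\mathcal A_v$, replace $\xi_v$ by the common sequence of its children. This injective map preserves the alignment and multiplies the probability of the history by at least $ck\ge1$. It also turns $A_e$ from a non-clade into a clade of $\tau^\circ$. The estimator is wrong about $A_e$ for one history in each pair, hence with probability at least $\mathbb P(\mathcal A_v)$. Summing over $v$ gives the first bound.

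For the second bound, choose $n$ pairwise non-adjacent internal vertices, where $n$ is of order $\min(N,k)$ and $n\le ck$. Their events $\mathcal A_v$ are independent, so their union has probability at least $c'n/k$. Apply the map at the first vertex whose event occurs. Each image has at most $n$ preimages, each with at most $1/n$ of its probability. The estimator fails on the history or on its image. Hence $c'n/k\le2\,\mathbb P(\hat\tau\ne\tau^\circ)$.

*(ii)* Let $j$ be minimal with $(2e^{-\mu})^j\ge2k$. Then
$$2^j\le Ck^{\log2/(\log2-\mu)}\le Ck^2,$$
so $j+2\le h$. Fix a vertex $u$ at height $j+2$. Each edge is unchanged with probability at least $e^{-\mu}>1/2$. The descendants joined to $u$ by unchanged edges thus form a supercritical branching process. By the second moment inequality, its $j$-th generation has at least $k$ members with probability at least $c$.

Condition on this event and on the history down to that generation. Take its first $k$ members. Each has sequence $\xi_u$ and is the root of a four-leaf block, with two stem edges and four pendant edges.

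Let $a$ be one of the $3k$ sequences differing from $\xi_u$ at one site. A block has type $(1,a)$ if its only change is on a stem and produces $a$. It has type $(2,a)$ if its only change is on a pendant edge and produces $a$. Each type has probability of order $1/k$. Define

- $I$ as the set of $a$ with exactly one block of type $(1,a)$ and none of type $(2,a)$;
- $J$ as the set of $a$ with exactly two blocks of type $(2,a)$ and none of type $(1,a)$.

Both sets have expected size at least $ck$. Changing one block changes either size by at most two, so their variances are $O(k)$ by the Efron–Stein inequality. Thus $\mathbb E\min(|I|,|J|)\ge c'k$.

Each $a\in I\cup J$ occupies a slot, consisting of one stem or two pendant edges. Below the slot is an ordered pair of labeled leaves with sequence $a$. Permute these sequences, together with their label pairs, among the slots. This preserves the alignment, the set $I\cup J$, and the probability of the labeled history.

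Conditional on the orbit of this action, $I$ is a uniformly random subset of $I\cup J$ of its given size. A label pair is a clade of $\tau^\circ$ exactly when it occupies a stem slot. The estimator therefore makes at least $\min(|I|,|J|)$ errors on these pairs in conditional expectation.

Different vertices $u$ give different label pairs. The total expected error is at least $ck\,2^{h-j-2}$, which is the stated bound. ∎

### 5.3. Technical proofs

**Proof of Lemma 3.2.** For each $e$, choose a minimizer $S_e$ of smallest cardinality. For any vertex sets $S,S'$, each of
$$|\partial(S\cap S')|+|\partial(S\cup S')|,\qquad |\partial(S\setminus S')|+|\partial(S'\setminus S)|$$
is at most $|\partial S|+|\partial S'|$. If $A_e\subset A_{e'}$, the first inequality makes $S_e\cap S_{e'}$ a minimizer for $A_e$, so $S_e\subset S_{e'}$. If $A_e$ and $A_{e'}$ are disjoint, the second makes $S_e\setminus S_{e'}$ a minimizer, so $S_e$ and $S_{e'}$ are disjoint.

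Hence $\{e:v\in S_e\}$ is the edge set of a path descending from the root of $\tau^\circ$. Let $\varphi(v)$ be its last vertex. ∎

**Proof of Lemma 3.4.** All constants in this proof are absolute and independent of $\eta$. Write $\Gamma_{uv}$ for the path from $\varphi(u)$ to $\varphi(v)$.

Suppose that $(f,e,i)$ collides with $(f',e',i)$. We can choose ends $u$ of $f$ and $v$ of $f'$ such that $\Gamma_{uv}$ contains both $e$ and $e'$. Given $(u,v)$, there are at most three choices of $f$ and at most $2\,\mathrm{rep}(\Gamma_{uv})$ choices of $(e,i)$. The number of colliding marks is thus at most $6\sum\mathrm{rep}(\Gamma_{uv})$, summed over ordered pairs at most $L+1$ edges apart in $T$.

Define $\rho^\uparrow\le\rho$ by allowing only the empty path and paths whose first step is upward. Every nonempty path starts upward from at least one of its ends. With $r=\rho^\uparrow(\varphi u)+\rho^\uparrow(\varphi v)$, we obtain
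$$\mathrm{rep}(\Gamma_{uv})\le r+\eta|\Gamma_{uv}|.$$
If $|\Gamma_{uv}|\le2L+2$, the last term is at most $1/2$, and integrality gives $\mathrm{rep}(\Gamma_{uv})\le2r$.

Otherwise, note that every edge of $\Gamma_{uv}$ is covered by an edge of the $T$-path from $u$ to $v$. At most $L+1$ of them have $\kappa_e=1$. So $|\Gamma_{uv}|$ is at most twice the number of pairs $(f,e)$ with $f$ on that path, $f$ covering $e$, and $\kappa_e\ge2$. Summing over $(u,v)$ bounds the number of colliding marks by
$$C\Bigl(\sum_{u\in V(T)}\rho^\uparrow(\varphi u)+\eta X\Bigr).$$

It remains to prove that
$$\sum_{u\in V(T)}\rho^\uparrow(\varphi u)\le4H+2\eta X. \tag{5.5}$$
For $t\ge0$, consider a component of $\{\rho^\uparrow>t\}$. It avoids the root. Let it have upper boundary edge $e_0$, lower boundary edges $e_1,\dots,e_j$, and $l$ leaf labels. By (2.1), its preimage in $\tau$ has $n=2l+j-1\ge1$ vertices.

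The union of these $l$ leaves with $S_{e_1},\dots,S_{e_j}$ is a competitor for $S_{e_0}$. Hence $\kappa_{e_0}\le l+\sum_{a\ge1}\kappa_{e_a}$. By (2.1) again, the preimage of the component in $T$ has size at most
$$2l+\sum_{a\ge0}\kappa_{e_a}\le3l+2j+2\sum_{a\ge1}(\kappa_{e_a}-1)\le4n+2\sum_{a\ge1}(\kappa_{e_a}-1).$$
Extending a path by one edge shows that $\rho^\uparrow$ drops by at most $\eta$ from a vertex to its child. A given edge is therefore a lower boundary edge only for $t$ in an interval of length at most $\eta$. Summing over components and integrating over $t$ gives (5.5). ∎

**Proof of Lemma 3.6.** We omit the factors $\pi(\sigma_1)$, which are the same for all $(T,q)$.

*Step 1: a benchmark.* For $e=(u,v)\in E^\circ$, let
$$F_e(t)=\sum_i\log P_t(\xi_u^i,\xi_v^i)-k\lambda_{A_e}t,\qquad F_e^*=\max_{[0,g]}F_e.$$
Use the topology $\tau$, with maximizing lengths on $E^\circ$ and zero elsewhere, and keep only the true history in the likelihood. This shows that
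$$\Phi(T,q)\ge\Phi^\circ:=\sum_{e\in E^\circ}F_e^*. \tag{5.6}$$
By (5.1),
$$m_e\log(ct)-Ckt\le F_e(t)\le m_e\log(Ct)-ckt. \tag{5.7}$$
In particular, $F_e^*\ge F_e(1/k)\ge-m_e(\log k+C)$.

Write $W=\sum_iW_i$ as a sum over sites. We will bound
$$\Psi(q)=\sum_i\log\sum_\sigma w_q(\sigma)\,k^{W_i(\sigma)/500}-k\sum_f\lambda_{A_f}q_f.$$
Jensen's inequality gives
$$\Psi(q)\ge\Phi(T,q)+\frac{\log k}{500}\,\mathbb E_{\rm post}W. \tag{5.8}$$

*Step 2: moving marked edges away from zero.* For a small constant $\theta\le1$, put $q_f^+=\max(q_f,\theta/k)$ if $f$ has a mark, and $q_f^+=q_f$ otherwise. The set of long edges is unchanged. Write $h_f=kq_f^+$.

For $t\le t'$, the semigroup property gives $P_t\le e^{C(t'-t)}P_{t'}$ entrywise. Therefore, for a constant $C_0$ independent of $\theta$,
$$\Psi(q)\le\Psi(q^+)+C_0\sum_f(h_f-kq_f).$$
By (5.7), we may fix $\theta$ so that $F_e(\theta/k)+C_0\theta\le F_e(1/k)$ for every $e$. We may also fix $C_1>1$ so that $F_e(h/k)\le F_e(m_e/k)-ch$ whenever $C_1m_e<h\le kg$. Define
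$$V_f=h_f\mathbf 1\{h_f>C_1m_f\},\qquad V=\sum_fV_f.$$
When $A_f=A_e$, these choices give
$$F_e(q_f^+)+C_0(h_f-kq_f)\le F_e^*-cV_f. \tag{5.9}$$
If a long edge $f$ exists, the second alternative in (3.1) holds. Then $m_f\le k^{1/11}$, and so $V_f=h_f>k^{1/10}$.

*Step 3: the reference labeling.* For $f=(u,v)$, put
$$G_f=\sum_i\log P_{q_f^+}(\sigma^{0,i}_u,\sigma^{0,i}_v)-\lambda_{A_f}h_f+C_0(h_f-kq_f).$$
Let $X_f$ and $K_f$ be the numbers of multiple and crowded marks on $f$.

Suppose that $A_f=A_e$ with $e\in E^\circ$, and compare the transition probabilities in $G_f$ and $F_e(q_f^+)$ site by site.

- They agree where $f$ has no mark or a single mark.
- At a multiple mark, the first is at most $Ck^{-0.9}$. The second is at least $1/2$, because $e$ does not change that site.
- At a site with a crowded mark, the first is at most 1 and the second is at least $c/k$.

Thus (5.9) gives
$$G_f\le F_e^*-cV_f-X_f(0.9\log k-C)+K_f(\log k+C).$$
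If $m_f=0$, the same bound holds with $F_e^*$ replaced by zero. Indeed, by (5.1) each site contributes a factor at most $e^{-cq_f^+}$, and each multiple mark contributes an additional factor $Ck^{-0.9}$. Moreover, $h_f\ne kq_f$ only if $X_f+K_f\ge1$.

We have $X-K\le\sum_fX_f\le X$ and $\sum_{\kappa_e\ge2}m_e\le X/2$. It follows that
$$\sum_fG_f\le\Phi^\circ-cV-0.4X\log k+2K\log k+C(X+K). \tag{5.10}$$

*Step 4: the other labelings.* Let $\zeta(U)=w_{q^+}(\sigma^U)/w_{q^+}(\sigma^0)$. The denominator is positive by Step 2. The weight of any extension is $w_{q^+}(\sigma^0)$ times the product of $\zeta(U)$ over its patches.

Consider a major patch. The labeling $\sigma^U$ changes across at least $|U|+2-n_0-n_3$ long edges. By (5.1),
$$\zeta(U)\le C^{|U|}\,g_0^{\,|U|+2-n_0-n_3}\,k^{-0.9\,\mathrm{ex}(U)+0.1(n_1+n_2+n_3)}.$$
Lemma 5.1 bounds the exponent of $k$ by $-\nu/80+\delta+n_2/4+2n_3$. We have $k^\delta\le e^{|U|}$ and $1/80>1/128+2/500$. For large $k$ we also have $k^{-1/500}\le g_0$. Therefore
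$$\zeta(U)\,k^{|U^-|/500}\le(Cg_0)^{|U|}\,k^{-\nu/128}\,k^{n_2/4+3n_3}.$$

Define the reduced weight of a major patch to be $(Cg_0)^{|U|}k^{-\nu/128}$, and that of any other patch to be $\zeta(U)$. Let $\Sigma$ be the sum of the reduced weights of all patches at all sites. The patches of one extension touch disjoint sets of marks. Using $1+t\le e^t$, we get
$$\Psi(q)\le\sum_fG_f+(X/4+3K)\log k+\Sigma. \tag{5.11}$$

For small $g_0$, the contributions to $\Sigma$ are bounded as follows.

- Major patches touching a multiple or crowded mark contribute at most $X+K$.
- The other major patches touch a single mark and have $\nu\ge128$. They contribute at most $\sum_em_e/k$.
- A one-vertex minor patch with unmarked edges $f',f''$ has weight at most $Ch_{f'}h_{f''}/k$, and both edges are short. A larger minor patch has weight at most $Ck^{-1.7}$. By the arithmetic–geometric mean inequality, minor patches contribute at most $\frac Ck\bigl(M_3+\sum_{f\text{ short}}h_f^3\bigr)$.
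- A free patch has weight at most $C^{|U|}\prod_{f\in\partial U}q_f^+$. Assigning it to its longest boundary edge bounds the total by $Ck\sum_f(q_f^+)^3$. Long edges contribute at most $Cg_0^2V$ to this expression.

Since $\sum_{f\text{ short}}h_f^3\le CM_3+k^{1/5}V$, we conclude that
$$\Sigma\le X+K+CM_3/k+C(k^{-4/5}+g_0^2)V.$$

*Step 5: conclusion.* Combining this bound with (5.6), (5.8), (5.10) and (5.11) gives, for small $g_0$ and large $k$,
$$\frac{cV}{\log k}+\frac X8+\frac{\mathbb E_{\rm post}W}{500}\le6K+\frac{CM_3}{k}. \tag{5.12}$$
There are at most $Vk^{-1/10}$ long edges. If there are any, each edge of $T$ has at most $k^{1/11}$ marks by (3.1). The exposed vertices and the marks within distance $R+L$ of a long edge thus number at most
$$C\,2^R\,k^{1/11-1/10}\,V=o(1)\cdot V/\log k.$$
By Lemma 3.4 and the choice of $\eta$,
$$6K\le6C_*H+X/16+o(1)\cdot V/\log k.$$
Substituting this into (5.12) proves all four bounds. ∎

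**Proof of Lemma 3.7.** Let $B_0$ consist of

- the exposed vertices;
- the ends of edges that have a multiple or crowded mark, or that have $m_f>k^{1/3}$;
- the unexposed vertices that, at some site, lie in a major patch with posterior probability above $1/8$.

At most $M_3/k$ edges have $m_f>k^{1/3}$, so Lemma 3.6 gives $|B_0|\le C\Xi$. By Lemma 5.2(3), at every site, each vertex outside $B_0$ has its reference state with posterior probability at least $3/4$.

Whenever two components of this set are joined by a path with at most $L$ vertices outside the set, add those vertices. Each addition reduces the number of components. The final set $B$ therefore has size at most $(L+1)|B_0|$. Call an edge *remote* if no vertex of $B$ is within distance $L$ of it. All but $C\Xi$ edges are remote. We prove the assertion for each remote edge $f=uv$.

If $m_f>0$, then $f$ has a single mark at some site. There, the posterior probability of a change across $f$ is at least $1/2$. Lemma 5.2(1) gives $q_f\ge c/k$.

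Suppose that $m_f=0$, so that $f$ has no marks. Fix a site and orient the tree away from $f$. For $x\notin B$, let $\psi_x$ be the conditional likelihood of the data in the subtree at $x$, and put
$$r_x=\max_{\beta\ne\sigma_x^0}\frac{\psi_x(\beta)}{\psi_x(\sigma_x^0)}.$$
The denominator is positive, and $r_x=0$ at leaves.

Call the edge from $x$ to a child $y$ *blocked* if it has a mark at this site or if $y\in B$. The ratio $r_x$ is at most the product of the corresponding ratios for the two incoming messages. Across a blocked edge, that ratio is at most $Ck$ by Lemma 5.2(2). Any other edge is short and has equal reference states at its ends, so its ratio is at most $C(k^{-0.9}+r_y)$. Expanding this recursion gives
$$r_u\le\sum_UC^{|U|}\,k^{-0.9(|U|+1)+1.9\,j(U)}. \tag{5.13}$$
Here $U$ ranges over the connected sets of internal vertices that contain $u$, lie on its side of $f$, and avoid $B$. The number $j(U)$ counts the blocked edges in $\partial U$.

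Marks touching such a set $U$ are single, so their pairwise distances exceed $L$. Two edges from $U$ to $B$ lead to different components of $B$, because $T$ is a tree. Their distance also exceeds $L$, by the construction of $B$.

If $|U|<L$, remoteness excludes edges to $B$, and so $j(U)\le1$. If $|U|\ge L$, the disjoint-neighborhood count in Lemma 5.1 bounds each kind of blocked edge by $|U|/64$. Thus $j(U)\le|U|/32$.

Every exponent in (5.13) is consequently at most $-0.4|U|$, except when $U=\{u\}$ and an edge adjacent to $f$ has a mark. In that case the exponent is $0.1$. The same reasoning applies to $v$. Hence $r_u,r_v\le Ck^{-0.4}$ at all but $4k^{1/3}$ sites, and $r_u,r_v\le Ck^{0.1}$ at every site.

Let $\alpha=\sigma_u^0=\sigma_v^0$ and $Z^0=\pi(\alpha)\psi_u(\alpha)\psi_v(\alpha)$. By (5.1) and (5.2),
$$\frac{Z^0}{2}\le Z\le CZ^0(1+r_u)(1+r_v),\qquad \frac{\partial Z}{\partial q_f}\le Z^0\bigl(-c+C(r_u+r_v+r_ur_v)\bigr).$$
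Summing the logarithmic derivatives over sites gives, for large $k$,
$$\frac{\partial\Phi}{\partial q_f}\le-c\,(k-4k^{1/3})+Ck^{1/3+1/5}<0.$$
At a maximizer, this forces $q_f=0$. ∎
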